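# Order-Optimal Redundancy for List Decoding of Gradients under a Byzantine Majority

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Aspis scheme of Konstantinidis, Vaswani and Ramamoorthy assigns one gradient task to every set of $r$ out of $K$ workers and looks for a clique of workers whose answers agree. It needs an honest majority. We determine how much this assignment can achieve when only a fraction $\beta$ of the workers is honest and the server may output $L$ candidates, one of which must be accurate. We assume a fixed public assignment, exact honest answers and omniscient adversaries.

Let $\rho=(1+1/L)(1-\beta)$, and suppose $\rho<1$. The Aspis assignment has a list decoder whose best candidate is wrong on an $O(\rho^r\ln^2(e/\rho^r))$ fraction of the tasks, with a constant independent of $L$, $\beta$, $r$ and $K$. As $K\to\infty$, no assignment with at most $r$ copies per task does better than $\rho^r/2$. Consequently, for $\beta\le1/2$, $L\ge2/\beta$ and $\epsilon\le1/4$, large clusters need redundancy $\Theta(\beta^{-1}\ln(1/\epsilon))$ to reach distortion $\epsilon$. Comparing cliques in pairs gives only $O(\beta^{-2}\ln(1/\epsilon))$. The main tool is a connectivity bound for sampled hypergraphs that does not depend on the number of vertices.

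## I. Introduction and Background

In synchronous distributed training, a parameter server (PS) divides each batch into *files* and asks workers for their gradients. *Byzantine* workers may answer arbitrarily. Giving each file to $r$ workers lets the PS compare answers, at $r$ times the computation cost.

Aspis [1] records these comparisons in a graph that joins two workers when they agree on all their common files. The honest workers form a clique. However, $q$ adversaries can create a second clique of the same size. Aspis then resorts to majority voting, and $\frac12\binom{2q}{r}$ of its $\binom Kr$ files are corrupted. This fraction reaches one half at $q=K/2$.

The PS could instead keep one candidate for each competing clique and choose among them afterwards, since it owns the data. There may be exponentially many large cliques, so we ask how well $L$ candidates can represent all of them.

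The answer rests on the transitivity of equality. Two cliques must agree on a file if one of its holders belongs to both. They must also agree if a chain of other cliques joins them through holders of that file. When the honest fraction $\beta$ is small, direct overlaps may be rare until $r$ has order $\beta^{-2}$. We prove that chains already work at order $\beta^{-1}$, which is the redundancy needed just to give most files an honest holder.

## II. Related Work and Summary of Contributions

### A. Related Work

One group of defenses uses *redundancy* and outputs a single answer. DRACO [2] recovers the gradient exactly with $r\ge2q+1$. Interaction and computation at the PS reduce this to $q+1$ [3]. DETOX [4], ByzShield [5] and Aspis [1] accept some distortion in return for small $r$, and assume an honest majority. For workers that only fail to respond, the subset assignment loses the optimal fraction $\binom qr/\binom Kr$ of the files [6].

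A second group uses *list-decodable learning* to tolerate a corrupt majority [7], [8]. Its guarantees come from statistical assumptions on the honest data. We make no assumption on the gradients.

A third group comes from *coding theory*. A task assignment is an ABNNR, or direct product, code of rate $1/r$ [9], and our problem is its approximate list decoding. Lists of size $O(1/\beta)$ are known for the full direct product code, whose redundancy grows with the number of files [10]. Dikstein, Hopkins, Impagliazzo and Pitassi [11] obtain constant rate with local decoding, but do not determine the optimal rate.

The closest result is that of Jeronimo, Mittal, Srivastava and Tulsiani [12]. Their expander codes approach the generalized Singleton bound of [13], and their proof also studies how local equalities partition a list. It needs graph degree exponential in $L$. For replicated gradients, that degree is the redundancy.

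We borrow several ideas. Passing to a weakly partition-connected sublist is due to work on Reed–Solomon codes [14], [15]. Bounding disconnection by the merges that fresh edges cause is the idea of the Karger–Klein–Tarjan sampling lemma [16]. Our algorithm samples common neighborhoods, as in the clique tester of [17]. Our attack combines the generalized Singleton configuration [13] with the averaging argument of [6].

### B. Contributions

- We bound the list-decoding distortion of the Aspis assignment by $O(\rho^r\ln^2(e/\rho^r))$ whenever $\rho<1$ (Theorem 2). No factor depending on the list size is lost. This is essential under a Byzantine majority, where $L$ must grow like $1/\beta$.
- We prove the underlying connectivity bound for arbitrary distributions of hyperedges (Theorem 3).
- Together with an attack (Theorem 1), this determines the optimal redundancy for $\beta\le1/2$ and $K\to\infty$. It is $(1+o(1))\ln(1/\epsilon)/\ln(1/\rho)$ as $\epsilon\to0$, uniformly over $\beta$ and $L$ with $\rho<1$ (Corollary 1).
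- For fixed $\beta$, $L$ and $r$, an assignment with $O(K)$ files achieves twice our distortion bound. For the Aspis assignment and fixed $L$ and $r\ge2$, a randomized decoder achieves twice the bound in linear time, without finding cliques (Theorem 4).

## III. Distributed Training Formulation

We consider one iteration with $K$ workers, at most $q$ of them Byzantine, where $1\le q<K$. Write
$$\alpha=\frac qK,\qquad \beta=1-\alpha,\qquad \rho=\Big(1+\frac1L\Big)\alpha,\qquad \psi(x)=5300\,x\ln^2\frac ex .$$

**Task assignment:** There are $f$ files. An assignment has *redundancy* $r\le K$ if every file has at most $r$ holders. We write $v\in F$ when worker $v$ holds file $F$. The *Aspis assignment* has one file for each $r$-subset of workers.

**Training:** A *table* assigns a vector in $\mathbb R^d$ to each file. The true gradients form an arbitrary table $\mathbf g$. Every worker reports a vector for each of its files, and an honest worker reports exactly $\mathbf g(F)$. A *list decoder* maps the reports to at most $L$ tables. It knows $q$, and it is deterministic unless stated otherwise.

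**Metrics:** The distance between two tables is the fraction of files on which they differ. A decoder has *distortion* at most $\epsilon$ if, for every $\mathbf g$ and every attack, one of its tables is within distance $\epsilon$ of $\mathbf g$.

**Remark 1.** The PS can reduce such a list to one table by a standard tournament. For each pair at distance more than $3\epsilon$, it recomputes $k$ random files on which they differ. It discards either table if that table is wrong on at least half of them. By Hoeffding's inequality, the accurate table survives except with probability $Le^{-k/18}$. In that event all tables farther than $3\epsilon$ from it are discarded, so every survivor is within $4\epsilon$ of $\mathbf g$.

## IV. Adversarial Attack Model

We use the strongest model of [1], called ATT-2 there. The adversaries collude and know the assignment, the gradients and the decoder. A randomized decoder draws its coins after receiving the reports.

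The following attack splits a small set of workers into $L+1$ factions, any one of which could be honest. All proofs appear in the Appendix.

**Theorem 1.** Let $q'=\min\{K,\ q+\lfloor q/L\rfloor\}$. For every assignment of redundancy $r$, every list decoder has distortion at least
$$\frac12\binom{q'}r\Big/\binom Kr .$$
This remains true if workers send arbitrary functions of their own gradients. It also holds for randomized decoders that meet their guarantee with probability greater than $L/(L+1)$ on every input.

For fixed $\alpha$, $L$ and $r$ with $\rho<1$, the bound tends to $\rho^r/2$ as $K\to\infty$. If $\rho\ge1$, or equivalently $L\le1/\beta-1$, it equals $1/2$ at every redundancy.

## V. Defense Strategies

### A. List Decoding Rule

Call a table *plausible* if it matches all reports of some $K-q$ workers. The true table is plausible. Our decoder outputs a maximal family of plausible tables whose pairwise distances exceed a threshold. By maximality, one of them is within that threshold of $\mathbf g$. The work lies in showing that the family has at most $L$ members.

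**Theorem 2.** Suppose $\rho<1$.

1. The Aspis assignment has a list decoder with distortion at most $\psi(\rho^r)$.
2. Some assignment of redundancy $r$ with $\lceil3(L+1)K/\psi(\rho^r)\rceil$ files has a list decoder with distortion at most $2\psi(\rho^r)$.

**Remark 2.** It would not be enough to keep only maximum cliques. Take $K=9$, $q=4$ and $r=3$. Let the adversaries $A$ choose three honest workers $D$ and give a common wrong answer on their files inside $A\cup D$. The unique maximum clique is the complement of $D$, and trusting it corrupts $\binom73-1=34$ files. Thus the bound $\frac12\binom{2q}r=28$ of [1, Theorem 1] does not cover the case in which a unique maximum clique is accepted.

### B. Linking Cliques Through a File

Let $Q_0,\dots,Q_L$ be sets of $K-q$ workers, and put $T(v)=\{i:v\in Q_i\}$. A file $F$ *links* $i$ and $j$ if they lie in the same component of the hypergraph with edges $T(v)$, $v\in F$. If each table $\mathbf y_i$ matches the reports of $Q_i$ on $F$, then linked indices satisfy $\mathbf y_i(F)=\mathbf y_j(F)$.

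**Example 1.** Arrange the workers in a square grid of side $1/\beta$, and let the sets $Q_i$ be its rows and columns. A random file has a holder in two given sets with probability at most $r\beta^2$. On the other hand, its holders form $r$ random edges of the complete bipartite graph on rows and columns. Once $r$ is a large multiple of $1/\beta$, most pairs are linked through the giant component. Linking all pairs simultaneously takes order $\beta^{-1}\ln(1/\beta)$ edges.

The next theorem shows that every configuration contains a pair that is usually linked.

**Theorem 3.** Let $T$ be a random subset of a set $V$ of $n\ge2$ vertices. Suppose that
$$\mathbb E|T|\ge1+\gamma(n-1)$$
for some $0<\gamma<1$. For every $r\ge1$, there are distinct $i,j\in V$ that lie in different components of the hypergraph formed by $r$ independent copies of $T$ with probability at most $\psi((1-\gamma)^r)$.

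Counting components gives only $(n-1)(1-\gamma)^r$. The difficulty in removing $n$ is that hyperedge sizes may span arbitrarily many scales, which may differ from vertex to vertex. We choose vertex weights by a convex program so that only $O(\gamma r)$ scales matter.

### C. Decoding Without Clique Finding

Call two workers *compatible* if their reports agree on all common files. The *cost* of a table $\mathbf y$ is
$$\frac1f\min_{|Q|=K-q}\big|\{(v,F):v\in Q\cap F,\ v\text{ does not report }\mathbf y(F)\text{ on }F\}\big| .$$
It is computed by sorting the workers by their numbers of mismatches.

**Algorithm 1** (failure probability $0<\zeta<1$). Put $M=r+(L+1)r^2$ and $\eta=\alpha^r/(L+1)$. Start with an empty list and repeat the following $\lceil2(L+1)e^M\ln(1/\zeta)\rceil$ times.

1. Draw $\lceil M\beta/\alpha\rceil$ *seed* workers independently and uniformly.
2. For each file, let $\mathbf y(F)$ be the report of its first holder that is compatible with all seeds. If there is none, use its first holder.
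3. Add $\mathbf y$ to the list if its cost is at most $\eta$ and its distance from every listed table exceeds $\psi(\rho^r)+\alpha^r$.

**Theorem 4.** Suppose $\rho<1$ and $r\ge2$. On the Aspis assignment, Algorithm 1 outputs at most $L$ tables. With probability at least $1-\zeta$, one of them is within $\psi(\rho^r)+3\rho^r$ of $\mathbf g$. It uses $O(r^2f)$ equality tests on gradients and $2^{O(Lr^2)}(f+K^2)\ln(2/\zeta)$ other operations.

## VI. Distortion Fraction Evaluation

Fix a rational $\alpha$ and a list size $L$ with $\rho<1$. Let $r^*(\epsilon)$ be the least redundancy at which distortion $\epsilon$ is achievable for all sufficiently large $K$ with $\alpha K$ an integer.

**Corollary 1.** For $0<\epsilon\le1/4$,
$$\frac{\ln(1/\epsilon)-\ln2}{\ln(1/\rho)}\ \le\ r^*(\epsilon)\ \le\ \left\lceil\frac{\ln(1/\epsilon)+2\ln\ln(e/\epsilon)+15}{\ln(1/\rho)}\right\rceil .$$
If $\beta\le1/2$ and $L\ge2/\beta$, then $r^*(\epsilon)=\Theta(\beta^{-1}\ln(1/\epsilon))$, with absolute constants.

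The table compares the available arguments for a small constant $\epsilon$ and $L=\lceil2/\beta\rceil$.

| Argument | Redundancy |
|---|---|
| Expander analysis of [12], applied to replication | exponential in $1/\beta$ |
| Pairwise overlaps (Johnson bound) | $O(\beta^{-2})$ |
| Partition connectivity alone, inequality (2) below | $O(\beta^{-1}\ln(1/\beta))$ |
| Theorem 2 | $O(\beta^{-1})$ |
| Lower bound, Theorem 1 | $\Omega(\beta^{-1})$ |

By [6], order $\beta^{-1}\ln(1/\epsilon)$ is necessary even if the adversaries merely stay silent. With a list of size $\lceil2/\beta\rceil$, lying therefore costs only a constant factor more redundancy than silence.

## VII. Conclusions and Future Work

With list decoding, the Aspis assignment has order-optimal redundancy on large clusters, however small the honest fraction is.

Three questions remain. We do not know whether the factor $\ln^2(e/\rho^r)$ can be replaced by a constant. We have not optimized the constant in $\psi$, so the bound is numerically informative only for $\rho^r$ below about $10^{-6}$. Finally, the assignment with $O(K)$ files is obtained by random sampling, and we have no efficient decoder for it.

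## VIII. Appendix

### A. Proof of Theorem 1

A uniformly random set of $q'$ workers contains all holders of a given file with probability at least $\phi=\binom{q'}r/\binom Kr$. Hence some set $S$ of size $q'$ contains all holders of at least $\phi f$ files. For $0\le i\le L$, let $\mathbf g_i$ equal $(i,\dots,i)$ on these files and zero elsewhere.

Since $L(q'-q)\le q$, the set $S$ contains disjoint groups $G_0,\dots,G_L$ of size $q'-q$. Let the workers of $G_i$ behave honestly for $\mathbf g_i$, and let all others behave honestly for $\mathbf g_0$. Workers outside $S$ behave identically for all these tables. So, for every $i$, the messages are consistent with true table $\mathbf g_i$ and Byzantine set $S\setminus G_i$, which has size $q$.

A decoder with distortion $\epsilon$ must therefore output a table within $\epsilon$ of each $\mathbf g_i$. For a randomized decoder, the union bound gives one outcome of the coins that does so. Some output serves two indices, and hence $2\epsilon\ge\phi$. ∎

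### B. Proof of Theorem 3

In this subsection $\rho=1-\gamma$ and $x_+=\max(x,0)$. For a partition $\sigma$, let $\sigma(T)$ denote the number of its parts that meet $T$.

**Step 1: a well-connected subset.** Put $h(C)=\mathbb E(|T\cap C|-1)_+$, so that $h(V)\ge\gamma(n-1)$. Choose an inclusion-minimal $U\subseteq V$ with $|U|\ge2$ and $h(U)\ge\gamma(|U|-1)$. Every nonempty proper subset $C$ of $U$ has $h(C)\le\gamma(|C|-1)$. Thus every partition $\sigma$ of $U$ satisfies
$$\mathbb E(\sigma(T)-1)_+=h(U)-\sum_{C\in\sigma}h(C)\ge\gamma(|\sigma|-1).\tag{1}$$

Replace $T$ by $T\cap U$, and then by $\emptyset$ if it is a singleton. This preserves (1) and creates no new connections. Applying (1) to $\{\{i\},U\setminus\{i\}\}$ gives $\Pr(i\in T)\ge\gamma$ for each $i\in U$.

Let $T_1,T_2,\dots$ be independent copies of $T$, and let $\pi_k$ be the partition of $U$ into components formed by the first $k$. Let $\theta$ be the minimum, over distinct $i,j\in U$, of the probability that $\pi_r$ separates them. It suffices to prove $\theta\le\psi(\rho^r)$.

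By (1), each step multiplies $\mathbb E(|\pi_k|-1)$ by at most $\rho$. Therefore
$$\theta\le(n-1)\rho^r.\tag{2}$$

**Step 2: two easy ranges.** Suppose $\gamma>1/2$. If $n\le r+1$, then (2) gives $r\rho^r$. Otherwise restrict the original $T$ to its $r+1$ most likely vertices. Its expected size is at least
$$\gamma(r+1)=1+r(1-\rho'),\qquad \rho'=\rho(1+1/r)<1 .$$
Applying (2) to this restriction gives a pair with separation probability at most $er\rho^r$. In both cases the theorem follows, since $r\le\log_2(1/\rho^r)$.

Now suppose $\gamma\le1/2$, so that $\rho\ge4^{-\gamma}$, and put $\lambda=\gamma r$. If $\lambda<4$, then $\rho^r>1/256$ and $\psi(\rho^r)>1$. We may therefore assume $\gamma\le1/2$ and $\lambda\ge4$.

**Step 3: parameters and weights.** Set
$$\gamma_1=\gamma-\frac2r,\quad \rho_1=1-\gamma_1,\quad u=\Big\lceil\frac1\gamma\Big\rceil,\quad t=r-u,\quad \delta=\rho_1^{\,t},$$
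$$J=\lceil\log_2(1/\delta)\rceil,\qquad \tau=2^{J+1}.$$
Then $\gamma_1\ge\gamma/2$ and $u\le r/2$. Also $\rho\le\rho_1\le\rho(1+4/r)$ and $\rho^{-u}\le8$. It follows that
$$4^{-\lambda}\le\delta\le8e^4\rho^r,\qquad 1\le J\le3\lambda,\qquad 1/\tau\le\delta.\tag{3}$$
We will show that $\theta\le12\lambda^2\delta$. This proves the theorem, because $96e^4<5300$ and $\lambda\le\ln(1/\rho^r)$.

For $p\in[0,1]^U$, write $p(C)=\sum_{i\in C}p_i$. Choose $p$ to minimize
$$\mathbb E(p(T)-\tau)_+-\gamma_1\,p(U).$$
The one-sided derivatives at the minimum give
$$p_i<1\ \Longrightarrow\ \Pr(i\in T,\ p(T)\ge\tau)\ge\gamma_1,\tag{4}$$
$$p_i>0\ \Longrightarrow\ \Pr(i\in T,\ p(T)>\tau)\le\gamma_1.\tag{5}$$
Let $W=p(U)$, which is positive by (4), and let $m=\Pr(T\ne\emptyset)$.

We distinguish two cases. In each, the first $t$ samples make a potential small, and the last $u$ samples decrease it at a rate governed by $\theta$.

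**Step 4: the case $m\ge W/(2r)$.** Put $S=\{i:p_i=1\}$ and $R=U\setminus S$. Call a component *heavy* if its weight is at least $\tau$, and *light* otherwise.

Merge all components of $\pi_k$ that meet $R$, if there are any, into one part. Let $X_k$ be the number of resulting parts minus one. Then $X_0\le|S|\le W$. Applying (1) to the merged partition gives
$$\mathbb EX_k\le W\rho^k\le W\rho_1^k .$$

Let $Y_k$ count the light components of $\pi_k$ that meet both $S$ and $R$, so $Y_0=0$. Let $D_k$ count those among them that become part of a heavy component at the next step. Each contains a vertex of $R$, so (4) gives $\mathbb ED_k\ge\gamma_1\mathbb EY_k$. Moreover,
$$Y_{k+1}\le Y_k-D_k+(X_k-X_{k+1}).$$
To see this, note that a step forms at most one new component. If it is heavy, $Y$ falls by $D_k$. If it is light, $D_k=0$, and $Y$ can rise by one only when a component inside $S$ joins a component meeting $R$. That merge lowers $X$.

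Hence $z_k=\mathbb E(X_k+Y_k)$ satisfies $z_{k+1}\le\rho_1z_k+\gamma_1W\rho_1^k$, and
$$z_t\le W\delta\,(1+t\gamma_1/\rho_1)\le(1+2\lambda)W\delta .$$

*Mark* the components of $\pi_t$ that are heavy or meet $S$, and let $N$ be their number. There are at most $W/\tau\le W\delta$ heavy components. Whether or not $R$ is empty, we have $(N-1)_+\le X_t+Y_t+W\delta$. Thus
$$\mathbb E(N-1)_+\le(2+2\lambda)W\delta.\tag{6}$$
A vertex of $S$ always lies in a marked component. By (4), a vertex of $R$ does so except with probability at most $\delta$.

Fix $t\le k<r$. Condition on a nonempty value of $T_{k+1}$, and fix two distinct vertices in it. This conditioning does not affect $T_1,\dots,T_k$. With probability at least $\theta-2\delta$, the two vertices lie in marked components of $\pi_t$ and are still separated by $\pi_k$. The step then reduces the number of components that contain a marked component. Such a reduction can happen at most $(N-1)_+$ times, so (6) yields
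$$um(\theta-2\delta)\le(2+2\lambda)W\delta .$$
Since $um\ge W/(2\lambda)$, we get $\theta\le(2+4\lambda+4\lambda^2)\delta\le6\lambda^2\delta$.

**Step 5: the case $m<W/(2r)$.** For $s\ge2$ and $C\subseteq U$, define
$$h_s(C)=\mathbb E(p(T\cap C)-s)_+,\qquad \Lambda(s)=\max_{C:\,p(C)>s}\frac{h_s(C)}{p(C)-s},$$
with $\Lambda(s)=0$ if no such $C$ exists. Then $h_s(C)\le\Lambda(s)(p(C)-s)_+$ for every $C$.

*Choosing a scale.* At the smallest scale,
$$h_2(U)\ge\mathbb E\,p(T)-2m\ge(\gamma-1/r)W>0 .$$
Therefore $W>2$ and $\Lambda(2)\ge\gamma_1+1/r$.

At the largest scale, we claim that $\Lambda(\tau)\le\gamma_1$. Take $C$ with $p(C)>\tau$, and put $a=\Pr(p(T\cap C)>\tau)$. If $a\le\gamma_1$, then $h_\tau(C)\le\gamma_1(p(C)-\tau)$ directly. If $a>\gamma_1$, then (5) gives
$$h_\tau(C)=\sum_{i\in C}p_i\Pr(i\in T,\ p(T\cap C)>\tau)-a\tau\le\gamma_1(p(C)-\tau).$$

Follow the scales $2,4,\dots,\tau$ until $\Lambda$ is first at most $\gamma_1$. This takes at most $J$ doublings. Hence some scale $s\ge2$ has
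$$\Lambda(s)\ge\gamma_1,\qquad \Lambda(s)-\Lambda(2s)\ge\frac1{rJ}.$$
Let $B$ attain $\Lambda(s)$, and put $w=p(B)-s>0$. Then
$$h_s(B)-h_{2s}(B)\ge\frac{w}{rJ}.\tag{7}$$

*Decay of a potential.* Let $\sigma_k$ be the partition of $B$ into components formed by $T_1\cap B,\dots,T_k\cap B$. For $k\le r$, it separates any two distinct vertices of $B$ with probability at least $\theta$. For $I\subseteq B$, set
$$\Phi_k(I)=(p(I)-s)_+-\sum_{C\in\sigma_k}(p(I\cap C)-s)_+ .$$
Since $(x-s)_+$ is convex, adding a vertex to $I$ raises the first term by at least as much as the sum. So $\Phi_k$ is nondecreasing in $I$, and hence nonnegative. Also $\Phi_0(B)=w$.

Let $I'$ be the union of the parts of $\sigma_k$ that meet $T_{k+1}$. Then
$$\Phi_k(B)-\Phi_{k+1}(B)=\Phi_k(I')\ge\Phi_k(T_{k+1}\cap B).\tag{8}$$
Given $\sigma_k$, the right side has expectation
$$h_s(B)-\sum_{C\in\sigma_k}h_s(C)\ge\Lambda(s)\Phi_k(B)\ge\gamma_1\Phi_k(B).$$
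Consequently,
$$\mathbb E\,\Phi_t(B)\le\delta w.\tag{9}$$

*Separated pairs force further decay.* Fix $k\le r$ and a set $I\subseteq B$ of weight $x>s$, and put $c=\min(x-s,s)$. Let $x_C=p(I\cap C)$ for $C\in\sigma_k$, and let $b=x-\max_Cx_C$.

If every $x_C\le s$, then $\Phi_k(I)=x-s\ge c$. Otherwise $\Phi_k(I)$ is the sum of $\min(x_C,s)$ over all parts except one with largest $x_C$, and this sum is at least $\min(b,s)$. In both cases,
$$\Phi_k(I)\ge\min(b,c)\ge bc/x .$$

Next, $2xb\ge x^2-\sum_Cx_C^2$. The right side is the sum of $p_ip_j$ over the ordered pairs in $I$ that $\sigma_k$ separates. Its expectation is at least
$$\theta\Big(x^2-\sum_{i\in I}p_i^2\Big)\ge\theta(x^2-x)\ge\theta x^2/2,$$
because $p_i\le1$ and $x>2$. Thus $\mathbb Eb\ge\theta x/4$, and
$$\mathbb E\,\Phi_k(I)\ge\frac\theta4\Big[(p(I)-s)_+-(p(I)-2s)_+\Big].$$
This inequality also holds when $p(I)\le s$.

Apply it to $I=T_{k+1}\cap B$, which is independent of $\sigma_k$, and sum (8) over $t\le k<r$. By (7) and (9),
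$$\delta w\ge u\cdot\frac\theta4\cdot\frac w{rJ}.$$
Using $u\ge1/\gamma$ and (3), we conclude that $\theta\le4\lambda J\delta\le12\lambda^2\delta$. ∎

### C. Proof of Theorem 2

Write $\psi=\psi(\rho^r)$. We may assume $\psi<1$. Fix sets $Q_0,\dots,Q_L$ of size $K-q$. For a uniformly random worker $v$,
$$\mathbb E|T(v)|=(L+1)\beta=1+(1-\rho)L .$$
So Theorem 3 applies with $n=L+1$ and $\gamma=1-\rho$. A sample of $r$ independent workers can be completed at random to a uniform $r$-subset, and completing it only adds connections. This proves the following.

**Linking property.** There are $i\ne j$ such that at most a fraction $\psi$ of all $r$-subsets of workers fail to link $i$ and $j$.

Under the Aspis assignment, any $L+1$ plausible tables therefore include two at distance at most $\psi$. The rule of Section V-A with threshold $\psi$ proves part 1.

For part 2, draw $f=\lceil3(L+1)K/\psi\rceil$ holder sets independently and uniformly from the $r$-subsets. For each tuple $(Q_0,\dots,Q_L)$, fix a pair given by the linking property. By the Chernoff bound, the probability that more than $2\psi f$ files fail to link it is at most
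$$e^{-\psi f/3}\le e^{-(L+1)K}.$$
There are at most $2^{(L+1)K}$ tuples, so some assignment works for all of them. Use the same rule with threshold $2\psi$. ∎

### D. Proof of Theorem 4

*List size.* Suppose $L+1$ tables are accepted, and let $Q_i$ attain the cost of the $i$th. Outside a fraction $(L+1)\eta=\alpha^r$ of the files, every table matches the reports of its set $Q_i$. By the linking property, two tables are within $\psi(\rho^r)+\alpha^r$, which step 3 forbids.

*Accuracy.* Fix a set $H$ of exactly $K-q$ honest workers, and let $A$ be its complement. Since $\beta\ln(1/\beta)\le\alpha$ and $\beta>1/(L+1)$, all seeds of a trial lie in $H$ with probability at least
$$\beta^{1+M\beta/\alpha}\ge e^{-M}/(L+1).$$
Condition on this event. Every worker of $H$ is then compatible with the seeds.

For $a\in A$, let $H_a$ be the set of workers in $H$ that are incompatible with $a$, and put $k_a=|H_a|$. Worker $a$ is compatible with all seeds with probability at most $e^{-Mk_a/q}$.

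Suppose $v\in H\cap F$ and $\mathbf y(F)\ne\mathbf g(F)$. Then $\mathbf y(F)$ was taken from some $a\in A$ compatible with all seeds, and $F\cap H\subseteq H_a$. For a given $a$ with $k_a\ge1$, the number of such pairs $(v,F)$, divided by $f$, is at most
$$k_a\binom{q+k_a-2}{r-2}\Big/\binom Kr\ \le\ \frac{k_ar^2}{q^2}\Big(\frac{q+k_a}K\Big)^r\ \le\ \frac{k_ar^2}{q^2}\,\alpha^re^{rk_a/q}.$$
The expected number of mismatches between $\mathbf y$ and the reports of $H$, divided by $f$, is therefore at most
$$\frac{r^2\alpha^r}{q^2}\sum_{a\in A}k_ae^{-(M-r)k_a/q}\le\frac{r^2\alpha^r}{e(M-r)}=\frac\eta e .$$

By Markov's inequality, the normalized count is at most $\eta$ with probability more than $1/2$. In that event $\mathbf y$ has cost at most $\eta$. It is also within $\eta+\alpha^r$ of $\mathbf g$, because at most a fraction $\alpha^r$ of the files have no holder in $H$.

With probability at least $1-\zeta$, some trial produces such a table. That table is either accepted or within $\psi(\rho^r)+\alpha^r$ of an accepted one. The stated accuracy follows from $\eta\le\alpha^r\le\rho^r$.

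*Running time.* Label equal reports within each file and compute all compatibilities once. This takes $O(r^2f)$ gradient comparisons and $O(r^2f+K^2)$ other operations. Each trial then works on labels and takes $O(MK+K^2+(r+L)f)$ operations. ∎

### E. Proof of Corollary 1

Letting $K\to\infty$ in Theorem 1 gives $\rho^{r^*}/2\le\epsilon$, which is the lower bound.

For the upper bound, put $\ell=\ln(1/\epsilon)$ and $x_0=\ell+2\ln(1+\ell)+15$, so that $1+x_0\le16(1+\ell)$. The function $(1+x)^2e^{-x}$ decreases for $x\ge1$. Hence $r\ln(1/\rho)\ge x_0$ implies
$$\psi(\rho^r)\le5300\cdot256\,e^{-15}\epsilon<\epsilon,$$
and Theorem 2 applies.

Finally, if $\beta\le1/2$ and $L\ge2/\beta$, then $1-\beta\le\rho\le1-\beta/2$. Thus $\beta/2\le\ln(1/\rho)\le2\beta$, which gives the last assertion. ∎

## References

[1] K. Konstantinidis, N. Vaswani and A. Ramamoorthy, "Detection and mitigation of Byzantine attacks in distributed training," arXiv:2208.08085.

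[2] L. Chen, H. Wang, Z. Charles and D. Papailiopoulos, "DRACO: Byzantine-resilient distributed training via redundant gradients," arXiv:1803.09877.

[3] C. Hofmeister, L. Maßny, E. Yaakobi and R. Bitar, "Byzantine-resilient gradient coding through local gradient computations," arXiv:2401.02380.

[4] S. Rajput, H. Wang, Z. Charles and D. Papailiopoulos, "DETOX: A redundancy-based framework for faster and more robust gradient aggregation," arXiv:1907.12205.

[5] K. Konstantinidis and A. Ramamoorthy, "ByzShield: An efficient and robust system for distributed training," arXiv:2010.04902.

[6] S. Sarmasarkar, V. Lalitha and N. Karamchandani, "On gradient coding with partial recovery," arXiv:2102.10163.

[7] M. Charikar, J. Steinhardt and G. Valiant, "Learning from untrusted data," STOC, 2017.

[8] H. Liu, L. Shan, H. Bao, R. You, Y. Yi and J. Lv, "LiD-FL: Towards list-decodable federated learning," arXiv:2408.04963.

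[9] N. Alon, J. Bruck, J. Naor, M. Naor and R. Roth, "Construction of asymptotically good low-rate error-correcting codes through pseudo-random graphs," *IEEE Trans. Inf. Theory*, 1992.

[10] R. Impagliazzo, R. Jaiswal, V. Kabanets and A. Wigderson, "Uniform direct product theorems: Simplified, optimized, and derandomized," *SIAM J. Comput.*, 2010.

[11] Y. Dikstein, M. Hopkins, R. Impagliazzo and T. Pitassi, "High rate efficient local list decoding from HDX," arXiv:2601.22535.

[12] F. G. Jeronimo, T. Mittal, S. Srivastava and M. Tulsiani, "Explicit codes approaching generalized Singleton bound using expanders," arXiv:2502.07308.

[13] C. Shangguan and I. Tamo, "Combinatorial list-decoding of Reed–Solomon codes beyond the Johnson radius," STOC, 2020.

[14] Z. Guo, R. Li, C. Shangguan, I. Tamo and M. Wootters, "Improved list-decodability and list-recoverability of Reed–Solomon codes via tree packings," FOCS, 2021.

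[15] O. Alrabiah, V. Guruswami and R. Li, "Randomly punctured Reed–Solomon codes achieve list-decoding capacity over linear-sized fields," STOC, 2024.

[16] D. Karger, P. Klein and R. Tarjan, "A randomized linear-time algorithm to find minimum spanning trees," *J. ACM*, 1995.

[17] O. Goldreich, S. Goldwasser and D. Ron, "Property testing and its connection to learning and approximation," *J. ACM*, 1998.
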